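# Optimal Streaming Ellipsoidal Rounding for General Convex Polytopes in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic one-pass algorithm that rounds the convex hull of any $n$ points in $\mathbb R^d$ with approximation factor $O(d)$, for all but a $1/\mathrm{poly}(d)$ fraction of the arrival orders. It stores $O(d^2)$ numbers and needs no initialization. The factor matches John's theorem up to a constant, and it depends neither on the aspect ratio nor on $n$.

The algorithm of Makarychev, Manoj, and Ovsiankin loses a logarithm of the aspect ratio, even in random order. Given their initialization, our algorithm also keeps their approximation guarantee on every order. A randomized implementation runs in input-sparsity time, up to logarithmic factors and an additive term polynomial in $d$.

## 1 Introduction

John's theorem [Joh48] places every convex body in $\mathbb R^d$ between an ellipsoid and its dilation by $d$. The simplex shows that no smaller factor works in general. We ask how close an algorithm can come to this factor if it sees the body once, as a stream of points, and has only about enough memory to write down its answer.

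**Problem 1 (Streaming ellipsoidal rounding).** Points $z_1,\dots,z_n\in\mathbb R^d$, with $n\ge2$ unknown, are read once. Let $Z$ be their convex hull. Output a center $c$, an origin-centered ellipsoid $\mathcal I$ (possibly degenerate), and an *approximation factor* $\rho$ such that
$$c+\mathcal I\subseteq Z\subseteq c+\rho\,\mathcal I .$$

Let $R$ be the circumradius of $Z$. Makarychev, Manoj, and Ovsiankin [MMO23, Theorem 1] assume that a ball $c_0+r_0B_2^d\subseteq Z$ is given in advance. They obtain
$$\rho=O\big(\min\{R/r_0,\ d\log(R/r_0)\}\big) \tag{1.1}$$
with $O(d^2)$ stored numbers and $\widetilde O(nd^2)$ time. They also prove a lower bound of $\Omega(d\log\kappa/\log d)$, where $\kappa$ is the aspect ratio of $Z$, for a class of *monotone* algorithms that includes theirs.

Shuffling the stream does not help their algorithm. Take a hard stream and include $z_i$ with multiplicity $L^{n-i}$. In a random order, the first occurrences appear in the original order with probability tending to one as $L\to\infty$. The algorithm ignores all later occurrences, since they are already covered. We show that a different algorithm avoids the logarithm on almost every order of every input.

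### 1.1 Our contributions

Fix an integer $\gamma\ge1$; implied constants depend only on $\gamma$. A stream is in *random order* if it is a uniformly random permutation of an arbitrary multiset. As in [MMO23], we count stored real numbers and arithmetic operations. An SVD of a $p\times p$ matrix is charged $O(p^3)$ time and $O(p^2)$ space.

**Theorem 1.** *There is a deterministic one-pass algorithm (Algorithms 4.2 and 4.3) that is given only $d$, stores $O(d^2)$ numbers, runs in time $O(nd^2+d^5\log n)$, and outputs $(c,\mathcal I,\rho)$ with the following properties.*

1. *On every stream, $c+\mathcal I\subseteq Z$.*
2. *In random order, with probability at least $1-(d+1)^{-\gamma}$,*
$$Z\subseteq c+\rho\,\mathcal I\qquad\text{and}\qquad \rho=O(d).$$

The factor is optimal up to a constant even offline, and the memory is proportional to the size of the output. Since the algorithm does not know $n$, the guarantee also holds at any fixed intermediate timestep. It applies in particular to independent samples from any distribution, with no tail assumptions.

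Nothing has to be given up in the approximation factor on the remaining orders.

**Theorem 2.** *Suppose a ball $c_0+r_0B_2^d\subseteq Z$ is given. Then there is an algorithm with all the guarantees of Theorem 1 that also outputs a number $\rho'$ such that, on every stream,*
$$Z\subseteq c+\rho'\,\mathcal I\qquad\text{and}\qquad\rho'=O\Big(d\log\Big(1+\frac{R}{d\,r_0}\Big)\Big).$$

This bound is never worse than (1.1). So a single ellipsoid meets the guarantee of [MMO23] on all orders and John's bound, up to a constant, on almost all orders.

Randomization reduces the leading term of the running time. Let $\mathrm{nnz}$ be the total number of nonzero coordinates in the stream.

**Theorem 3.** *Given a polynomial upper bound on $n$ and access to Gaussian samples, the algorithm of Theorem 1 can be implemented in time $O((\mathrm{nnz}+n)\log(nd)+d^5\log n)$, with the same memory and additional failure probability at most $(nd)^{-\gamma}$. The same holds for Theorem 2, with a further $O(d^4\log(2R/r_0))$ time.*

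These results have three limitations. We do not obtain the factor $O(d)$ for adversarial orders. The additive term $d^5\log n$ makes our time bound worse than that of [MMO23] when $n$ is much smaller than $d^3$. Finally, our constants are very large and have not been optimized.

### 1.2 Related work and open questions

**Ellipsoidal roundings.** Efficient offline algorithms are due to Khachiyan [Kha96] and Nesterov [Nes08]. For symmetric polytopes, the one-pass algorithms of [MMO22] and [WY22] lose the square root of a logarithm over John's bound. The closest work to ours is [MMO23]; see also the thesis [Ovs26]. Woodruff and Yasuda [WY24] compute $(1+\varepsilon)$-approximate John ellipsoids in $O(\varepsilon^{-1}\log(n/d))$ passes.

**Random order.** Gohda and Kakimura [GK19] study online spectral approximation in random order. They replace the logarithm of a condition number by $\log n$, and show that $\log n$ is necessary for their problem. Like them, we freeze a matrix over long blocks of the stream and speed up the tests against it by random projection [SS11].

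**Ideas we borrow.** Lifting to dimension $d+1$, and shrinking old weights while adding uncovered points, are standard offline [Kha96]. The rule "keep a point if it is outside the current ellipsoid", with its determinant analysis, comes from [WY22], building on [CMP16]. Our analysis of one round combines Clarkson's sampling of violators [Cla95], sample compression [FW95], and the conversion of mistake bounds into error bounds [Lit89]. Wang, Woodruff, Xie, and Zhou [WWXZ26] save space in streaming coresets by quantizing data relative to one accurately stored summary. We also encode relative to a stored summary, but with a different encoding and a different notion of error.

**Open questions.** Can the additive term in the running time be removed? Can symmetric polytopes be rounded with factor $O(\sqrt d)$ in random order using $O(d^2)$ numbers?

## 2 Summary of Techniques

### 2.1 Certificates

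We cover the stream by several ellipsoids and combine them only at the end. Each ellipsoid carries a *certificate*, a single vector which shows that a shrunken copy fits inside $Z$. The *cost* of the certificate measures the shrinking factor. Costs add when ellipsoids are combined, so our budget is a total cost of $O(d)$.

### 2.2 Filters

We maintain an ellipsoid of cost $O(d)$, the *filter*, which at time $t$ misses a fresh point with probability $O(d/t)$. Whenever it has missed $\Theta(d)$ points, we shrink it by a constant factor and add the points needed to repair it. The shrinking keeps the cost bounded. It also makes the algorithm non-monotone.

Let $b\approx d^{1/10}$, and freeze a copy of the filter at each time $b^i$. This copy misses $O(bd)$ points before time $b^{i+1}$. A constant number of such epochs account for all but the first $n/\mathrm{poly}(d)$ points. Those early points are probably all covered by a late filter, provided that it was built without seeing them. We therefore run separate copies of the algorithm on the odd and the even positions.

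### 2.3 Remembering more points than fit in memory

Storing the $O(bd)$ missed points would take about $d^{2.1}$ numbers. Instead, we write each batch of $O(d)$ of them as $TF$, where $F$ is the matrix of the filter, and compress $T$.

A general matrix $T$ has no short approximation in operator norm. However, for a polynomially small $\tau$, we can encode in subquadratic space a matrix $\widetilde T$ with
$$\|(T-\widetilde T)u\|_2\le2\sqrt\tau\,(\|u\|_1+\|Tu\|_1)\qquad\text{for all }u.$$
A sparse $T$ can be stored exactly. For an orthogonal $T$ with small entries, $\widetilde T=0$ works, by an uncertainty inequality in the style of [EB02]. Claim 4.7 handles the general case. The $\ell_1$ norms on the right give the error a very cheap certificate. We compress each old filter against its successor in the same way.

### 2.4 Finding the center

Decoded points are accurate enough to determine the shape of the rounding. The center is more sensitive, and we compute it from exact data. Among the points attached to the $j$-th most recent filter, only $O(8^{-j}d)$ remain uncovered at the end. To cover so few points, it suffices to keep exact sums of the rows of that filter over blocks of size $2^j$. This takes $O(2^{-j}d^2)$ numbers and costs $O(2^{-j}d)$. Both series converge.

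## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $h_A$ for the support function of a set $A$, $F^+$ for the pseudoinverse of $F$, and $[F;G]$ for $F$ stacked on $G$. A list of vectors is identified with the matrix that has them as rows. We work with the lifted points $a_t=(z_t,1)$, and treat equal points as distinct labelled items.

For a matrix $F$ with $d+1$ columns, let
$$\mathcal E(F)=\{F^\top y:\|y\|\le1\}.$$
Its support function is $x\mapsto\|Fx\|$, so it depends only on $F^\top F$. It contains the rows of $F$, and it grows when rows are added.

A *test* for $F$ is a rule that accepts every input point in $\mathcal E(F)$ and rejects every input point outside $2\mathcal E(F)$. A test is fixed when its matrix is formed, and we then say that "$F$ accepts" or "$F$ rejects" a point. Until Section 5.2, we use exact membership in $\mathcal E(F)$. This takes $O(d^2)$ time after $O(d^3)$ preprocessing of $F^\top F$.

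Our parameters are chosen in the following order. Put $g=10(\gamma+2)$ and $\Lambda=6^{g+1}$. Choose an integer $\beta\ge26$ with
$$2\,(e\beta/13)^{13}\,\big(1+\tfrac1{2\Lambda}\big)^{-(\beta-13)}\le e^{-10}. \tag{3.1}$$
Let $m_0$ be a sufficiently large constant, and set
$$m=\max\{d+1,m_0\},\quad N=\beta m,\quad K=13m,\quad b=\lceil m^{1/10}\rceil,\quad\tau=b^{-4},\quad J=\lfloor\log_6b\rfloor+2 .$$
Thus $m,N,K=\Theta(d)$ and $6^J\le36b$.

We use the Chernoff bound for sampling without replacement [Hoe63]: a hypergeometric variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

### 3.2 Geometry

All three facts below are known. The first is the existence of volumetric spanners [HK16, BMV23].

**Claim 3.1.** *Every finite list in $\mathbb R^{d+1}$ has a sublist $S$ of length at most $2(d+1)$ such that $\mathcal E(S)$ contains the whole list.*

*Proof.* Work in the span of the list, of dimension $p$, and assume the list has more than $2p$ members. Choose $S$ of length $2p$ maximizing $\det S^\top S$. Adding another member $a$ multiplies the determinant by $1+\ell$, where $\ell=a^\top(S^\top S)^{-1}a$. The leverage scores of the resulting $2p+1$ rows sum to $p$, so deleting some row multiplies the determinant by more than $1/2$. Maximality gives $\ell<1$. ∎

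**Claim 3.2** (cf. [WY22]). *Suppose $w_1,\dots,w_q\in\sqrt\ell\,\mathcal E(F)$ and $w_i\notin\mathcal E([F;w_1;\dots;w_{i-1}])$ for all $i$. Then $2^{q/m}\le1+\ell q/m$.*

*Proof.* Work in the row space of $F$, of dimension $p\le m$, with coordinates in which $F^\top F=I$. Each new row at least doubles the determinant of the Gram matrix, and the final trace is at most $p+\ell q$. By the AM–GM inequality, $2^q\le(1+\ell q/p)^p\le(1+\ell q/m)^m$. ∎

**Claim 3.3** ([BSS12, Theorem 3.1], with oversampling parameter 4). *Let $G$ have $d+1$ columns and $O(m)$ rows. In deterministic time $O(m^4)$ and space $O(m^2)$, one can compute a matrix $\mathsf{Sparsify}(G)$ with $4m$ rows, each a nonnegative multiple of a row of $G$, such that*
$$\|Gx\|\le\|\mathsf{Sparsify}(G)\,x\|\le3\|Gx\|\qquad\text{for all }x.$$

## 4 Streaming Ellipsoidal Rounding

This section proves Theorem 1. Two probabilistic claims are proved in Section 6.

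### 4.1 Certified covers solve Problem 1

Let $\mathcal C=\{x\in\mathbb R^{d+1}:\langle a_t,x\rangle\ge0\text{ for all }t\}$. This is the cone of affine functions that are nonnegative on $Z$.

**Definition 4.1.** A vector $v$ *certifies* a matrix $X$ if $\|Xx\|\le\langle v,x\rangle$ for all $x\in\mathcal C$. The *cost* of $v$ is its last coordinate.

Since $e_{d+1}\in\mathcal C$, the cost is at least $\|Xe_{d+1}\|$. If $v$ certifies $X$ and $v'$ certifies $X'$, then $v+v'$ certifies $[X;X']$.

Call a matrix *positive* if each row is a nonnegative multiple of some $a_t$. A positive matrix $F$ is certified by its row sum, because
$$\|Fx\|\le\|Fx\|_1=\langle F^\top\mathbf 1,x\rangle\qquad\text{for }x\in\mathcal C. \tag{4.1}$$

**Claim 4.2.** *Suppose $v=W\cdot(c,1)$ certifies $X$, where $W>0$. Put*
$$\mathcal I=\frac1{2W}\{y-\xi c:(y,\xi)\in\mathcal E(X)\}.$$
*Then $c+\mathcal I\subseteq Z$. If $a_t\in\sigma\mathcal E(X)$ for all $t$, then also $Z\subseteq c+2\sigma W\,\mathcal I$.*

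*Proof.* Fix $u\in\mathbb R^d$, and let $x=(-u,h_Z(u))\in\mathcal C$ and $\delta=h_Z(u)-\langle u,c\rangle$. Then $\|Xx\|\le W\delta$, so $\delta\ge0$. Since $(u,-\langle u,c\rangle)=\delta e_{d+1}-x$,
$$h_{\mathcal I}(u)=\frac{\|X(\delta e_{d+1}-x)\|}{2W}\le\frac{\delta W+W\delta}{2W}=\delta .$$
This is the first inclusion. For the second, the map $(y,\xi)\mapsto y-\xi c$ sends $a_t$ to $z_t-c$. ∎

### 4.2 The filter update

Split the stream into two *lanes*, the odd positions and the even positions. Each lane runs the following rule on its own points. Time always means position in the whole stream.

> **Algorithm 4.1 (Filter update).** Initially, the *filter* $F$ is the zero matrix with $4m$ rows, and the lists $H,B$ are empty. On receiving $a$:
>
> 1. If $F$ rejects $a$, append $a$ to $B$. Otherwise, if $[F/12;H]$ rejects $a$, append $a$ to $H$.
> 2. If $|B|=N$, the current *round* ends. Replace $F$ by $F'=2\cdot\mathsf{Sparsify}([F/12;H;B])$, and empty $H$ and $B$.

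Number the rounds $k=0,1,\dots$, and let $F_k$ be the filter used in round $k$.

**Claim 4.3.** *The following hold on every stream.*

1. *$|H|<K$ at all times.*
2. *$F_k$ is positive and $\|F_ke_{d+1}\|^2\le96N$. Hence its row sum has cost $O(m)$.*
3. *$\mathcal E(F_{k+1})\supseteq2\mathcal E([F_k/12;H;B])\supseteq\frac16\mathcal E(F_k)$, where $H,B$ are the lists at the end of round $k$.*

*Proof.* Points of $H$ lie in $2\mathcal E(F)=24\,\mathcal E(F/12)$. By Claim 3.2, $y=|H|/m$ satisfies $2^y\le1+576y$, which forces $y<13$.

Positivity and part 3 follow from Claim 3.3. By the same claim and induction,
$$\|F_{k+1}e_{d+1}\|^2\le36\,(96N/144+K+N)\le96N .$$
By Cauchy–Schwarz, the cost of the row sum is at most $\sqrt{4m\cdot96N}$. ∎

For the rest of this subsection, assume random order and fix a lane. Its *history* is the sequence of points it has read. All other points are *unread*, including those that went to the other lane. Given the history, the unread points are arranged uniformly at random in the remaining positions. There are always at least $\lfloor n/2\rfloor\ge n/3$ of them.

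Let $U_k$ be the number of points that are unread when round $k$ begins and that $F_k$ rejects. Put $U_k=0$ if round $k$ never begins. Note that round $k$ cannot end if $U_k<N$.

**Claim 4.4.** *Conditioned on any history up to the beginning of round $k$,*
$$\Pr[U_{k+1}>U_k/\Lambda]\le e^{-10m}\qquad\text{and}\qquad\mathbb E\,U_{k+1}\le U_k/2 .$$

The filter *at time $s$* is the one held after all positions up to $s$ have been processed. The lane is *good at time $s$* if this filter rejects at most $100Nn/s$ of the points then unread.

**Claim 4.5.** *Fix a real $s\in[1,n]$. Except with probability at most $(3+\log_\Lambda(n/s))\,e^{-m}$, the lane is good at time $s$, and at most $\log_\Lambda(n/s)+2$ of its rounds end after time $s$.*

Claims 4.4 and 4.5 are proved in Section 6. We use goodness through the next claim.

**Claim 4.6.** *Condition on a history up to time $s$ for which the lane is good. Fix a set of at most $p$ positions that the lane has not read by then, and let $\mu=300Np/s$. The number of points in these positions that the filter at time $s$ rejects has mean at most $\mu$. It exceeds $2\mu$ with probability at most $e^{-\mu/3}$.*

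*Proof.* This number is hypergeometric, with mean at most $p\,(100Nn/s)/(n/3)$. ∎

### 4.3 Compressing a matrix

Let $\|\cdot\|_\bullet$ be either the operator norm or the largest Euclidean norm of a row.

**Claim 4.7.** *Let $T$ have at most $N$ rows and at most $N$ columns, with $\|T\|_\bullet\le1$. One can encode $T$ by $O(N^{3/2}/\tau)$ numbers, from which one can decode a matrix $\widetilde T$ with $\|\widetilde T\|_\bullet\le1$ and*
$$\|(T-\widetilde T)u\|\le2\sqrt\tau\,(\|Tu\|_1+\|u\|_1)\qquad\text{for all }u. \tag{4.2}$$
*Encoding and decoding are deterministic, and take $O(N^{9/2}/\tau)$ time and $O(N^2)$ space.*

*Proof.* The quadratic form $(y,u)\mapsto\|y-Tu\|^2$ has matrix
$$M=\begin{pmatrix}I&-T\\-T^\top&T^\top T\end{pmatrix}\succeq0 .$$
The rows of $T$ have norm at most 1, so $\operatorname{tr}M\le2N$.

**Encoding.** Let $M_0$ be the part of the spectral decomposition of $M$ with eigenvalues above $\tau\sqrt N$. Its rank is at most $2\sqrt N/\tau$, and
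$$\|M-M_0\|_F^2\le\tau\sqrt N\operatorname{tr}M\le2\tau N^{3/2}. \tag{4.3}$$
So at most $2N^{3/2}/\tau$ entries of $M-M_0$ exceed $\tau$ in absolute value. Store these entries, their positions, and a factorization of $M_0$. They determine a symmetric matrix $\widehat M$ that is entrywise within $\tau$ of $M$.

**Decoding.** Consider three closed convex sets of symmetric matrices:

- $\mathcal D_1$ is the positive semidefinite cone.
- $\mathcal D_2$ consists of the matrices whose upper left block is $I$ and whose other entries are within $\tau$ of those of $\widehat M$.
- $\mathcal D_3$ consists of the matrices whose upper right block has $\|\cdot\|_\bullet\le1$.

All three contain $M$. The Frobenius projection onto each takes $O(N^3)$ time, by clipping eigenvalues, entries, singular values, or row lengths.

Start at $M_0$. While some $\mathcal D_i$ is at Frobenius distance more than $\tau$ from the iterate, project onto the first such set. As usual for successive projections [Bre65], each step decreases the squared distance to $M$ by at least the squared step length, which exceeds $\tau^2$. By (4.3), there are at most $2N^{3/2}/\tau$ steps.

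Let $M'$ be the projection of the last iterate onto $\mathcal D_2$, and let $-T'$ be its upper right block. Output $\widetilde T=T'/(1+2\tau)$.

**Error.** The matrix $M'$ is within Frobenius distance $2\tau$ of both $\mathcal D_1$ and $\mathcal D_3$. Hence $M'+2\tau I\succeq0$ and $\|\widetilde T\|_\bullet\le1$. Let $f$ be the quadratic form of $M'+2\tau I$. Completing the square gives
$$f(y,u)=(1+2\tau)\|y-\widetilde Tu\|^2+f(\widetilde Tu,u)\ \ge\ \|y-\widetilde Tu\|^2 .$$
On the other hand, $M'+2\tau I$ is entrywise within $4\tau$ of $M$, and the form of $M$ vanishes at $(Tu,u)$. Therefore
$$f(Tu,u)\le4\tau(\|Tu\|_1+\|u\|_1)^2.$$
Taking $y=Tu$ proves (4.2). ∎

We apply this claim to positive matrices $A=\sigma TF$, where $F$ is a filter and $T=AF^+/\sigma$. There are two cases.

- In a **batch**, $A$ is a list of at most $N$ input points in $2\mathcal E(F)$. We take $\sigma=2$ and the row norm.
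- In a **link**, $A$ is the filter preceding $F$. We take $\sigma=6$ and the operator norm, which Claim 4.3(3) permits.

The *residual* is $\Delta=A-\sigma\widetilde TF$. Applying (4.2) with $u=Fx$, and then (4.1), shows that
$$2\sqrt\tau\,(A^\top\mathbf 1+\sigma F^\top\mathbf 1)\ \text{ certifies }\Delta,\text{ at cost }O(\sqrt\tau\,m). \tag{4.4}$$

### 4.4 General algorithm

*Epoch* $0$ consists of the times in $(0,b]$, and epoch $i\ge1$ of the times in $(b^i,b^{i+1}]$. The current epoch and the $g$ preceding ones are *stored*. For each stored epoch, each lane keeps:

- the *anchor*, which is its filter at the start of the epoch, with the same test;
- a list of encodings;
- an error matrix and an error vector, both initially zero;
- the number of rounds that ended during the epoch.

To *record $A$ against $F$*, a lane adds the encoding of $T$ to the list of the current epoch, labelled by its case and by the index of $F$. It then runs the decoder, adds $\Delta^\top\Delta$ to the error matrix, and adds the vector in (4.4) to the error vector.

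The current filter has *age* 0, its predecessor has age 1, and so on. For the filter of each age $j\le J$, the lane keeps *block sums*. These are the sums of its rows over consecutive blocks of $2^j$ indices, where the last block may be shorter. When a filter ages, adjacent block sums are added in pairs.

> **Algorithm 4.2 (Processing the stream).** Keep $z_1$. Each lane has one more list $Y$, initially empty. At time $t$, first open a new epoch in both lanes if one is due, and delete any epoch that is no longer stored. Then, in the lane of $a_t$:
>
> 1. If $F$ accepts $a_t$ and the current anchor rejects it, append $a_t$ to $Y$.
> 2. Perform step 1 of Algorithm 4.1.
> 3. If $|Y|=N$ or $|B|=N$, record the batch $Y$ against $F$, and empty $Y$.
> 4. If $|B|=N$, compute $F'$. Record the batch $B$ and the link $F$ against $F'$. Update the block sums, and complete step 2 of Algorithm 4.1.
>
> Two safeguards bound the resources used on bad orders.
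>
> - A lane makes at most $700b$ records per epoch. Further records are skipped, and the epoch is then *flagged*.
> - If at some time $t$ a lane has ended more than $3\log_2t+(\gamma+2)\log_2m$ rounds, the algorithm *gives up* and ignores the rest of the stream.

> **Algorithm 4.3 (Output).** Return $(z_1,\{0\},\infty)$ if the algorithm gave up, if a stored epoch is flagged, or if a lane ended more than $J$ rounds during the stored epochs.
>
> Otherwise, do the following in each lane. Let $J'\le J$ be the number of its rounds that ended during the stored epochs, and let $\overline F$ be the current filter of the *other* lane.
>
> 1. Let $Q^\top Q$ be the sum of the stored error matrices, and let $q$ be the sum of the stored error vectors. Put $\Gamma=6^JQ$.
> 2. Let $\widetilde F^{(0)}$ be the current filter. For $j=1,\dots,J'$, put $\widetilde F^{(j)}=6\widetilde T_j\widetilde F^{(j-1)}$, where $\widetilde T_j$ is decoded from the link between ages $j$ and $j-1$.
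> 3. Decode every stored batch. If it was recorded against the filter now of age $j$, each row $y^\top$ of $2\widetilde T$ gives a *decoded point* $\widetilde a=(\widetilde F^{(j)})^\top y$. *Mark* this row if $\widetilde a\notin3\mathcal E([\overline F;\Gamma])$.
> 4. For $0\le j\le J'$, let $P_j$ be the orthogonal projector in $\mathbb R^{4m}$ onto the span of the marked rows $y$ of age $j$.
>
> Let $X$ be the stack, over both lanes, of $F$, $B$, $Y$, the stored anchors, $\Gamma$, and the matrices $P_j\widetilde F^{(j)}$. Let $v=W\cdot(c,1)$ be the certificate from Claim 4.9 below. Return $c$, the ellipsoid $\mathcal I$ of Claim 4.2, and $\rho=8W$.

These steps are well defined. A stored batch was recorded against a filter held during a stored epoch. That filter has age at most $J'$, and all later links are stored.

The next three claims hold on every stream for which the output has $\rho<\infty$. Write $F^{(j)}$ for the true filter of age $j$.

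**Claim 4.8.** *For all $x$ and all $j\le J'$, we have $\|(F^{(j)}-\widetilde F^{(j)})x\|\le\frac{6^j-1}5\|Qx\|$. If $\widetilde a$ is decoded from the row of an input point $a$, then $a-\widetilde a\in\mathcal E(\Gamma)$. If that row is marked, then $\overline F$ rejects $a$.*

*Proof.* Every stored residual satisfies $\|\Delta x\|\le\|Qx\|$. If $\Delta_j$ is the residual of the $j$-th link, then
$$F^{(j)}-\widetilde F^{(j)}=\Delta_j+6\widetilde T_j\,(F^{(j-1)}-\widetilde F^{(j-1)}).$$
Since $\widetilde T_j$ has operator norm at most 1, the first statement follows by induction.

The vector $a-(F^{(j)})^\top y$ is a row of a stored residual, and $\|y\|\le2$. Hence
$$|\langle a-\widetilde a,x\rangle|\le\big(1+\tfrac25(6^j-1)\big)\|Qx\|\le\|\Gamma x\|,$$
which is the second statement.

Finally, if $\overline F$ accepts $a$, then $\widetilde a\in2\mathcal E(\overline F)+\mathcal E(\Gamma)\subseteq3\mathcal E([\overline F;\Gamma])$, so the row is not marked. ∎

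**Claim 4.9.** *From the stored data one can compute a certificate for $X$ whose cost satisfies*
$$0<W\le O(m)+\sum_{\text{lanes}}\ \sum_{j=0}^{J'}\sqrt{96N\cdot2^j\operatorname{rank}P_j}\,.$$

*Proof.* We add up certificates for the parts of $X$.

The matrices $F,B,Y$ and the $O(1)$ anchors are positive, and their row sums cost $O(m)$ each. In the odd lane, $F$ or $B$ is nonzero, so $W>0$.

By (4.4), $q$ certifies $Q$. There are $O(b)$ stored records, so the certificate $6^Jq$ for $\Gamma$ costs $O(b\cdot b\sqrt\tau\,m)=O(m)$.

It remains to certify $P_j\widetilde F^{(j)}$. Let $f_1,\dots,f_{4m}$ be the rows of $F^{(j)}$. For each block $G$ of indices put $p_G=\max_{i\in G}\|P_je_i\|$, and let
$$w_j=\sum_Gp_G\sum_{i\in G}f_i .$$
This vector is computable from the block sums. For $x\in\mathcal C$, all $\langle f_i,x\rangle$ are nonnegative. By Claim 4.8,
$$\|P_j\widetilde F^{(j)}x\|\le\sum_i\|P_je_i\|\,\langle f_i,x\rangle+6^j\|Qx\|\le\langle w_j+6^jq,\,x\rangle .$$
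The vectors $6^jq$, for $j\le J$, have total cost $O(m)$.

To bound the cost of $w_j$, note that $\sum_Gp_G^2\le\|P_j\|_F^2=\operatorname{rank}P_j$. Also, by Claim 4.3(2),
$$\sum_G\Big(\sum_{i\in G}\langle f_i,e_{d+1}\rangle\Big)^2\le2^j\|F^{(j)}e_{d+1}\|^2\le96N\cdot2^j .$$
Cauchy–Schwarz now gives the stated bound. ∎

**Claim 4.10.** *Every point that arrived during a stored epoch lies in $4\mathcal E(X)$. So does every point accepted by the current filter of either lane.*

*Proof.* A point accepted by a stored anchor or by a current filter lies in $2\mathcal E(X)$. Any other point $a$ from a stored epoch was appended to $B$ or to $Y$. If it is still there, it is a row of $X$. Otherwise it belongs to a stored batch, and $a-\widetilde a\in\mathcal E(X)$ by Claim 4.8.

If its row is unmarked, then $\widetilde a\in3\mathcal E(X)$. If its row $y$ is marked, then $y=P_jy$, and so $\widetilde a=(P_j\widetilde F^{(j)})^\top y\in2\mathcal E(X)$. ∎

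*Proof of Theorem 1.* Part 1 is trivial for the output $(z_1,\{0\},\infty)$. Otherwise it follows from Claims 4.2 and 4.9. We turn to part 2, and then to the resources.

**The good event.** We analyze the filters as though the algorithm never gave up. Let $s_0$ be the last time before the stored epochs, with $s_0=0$ if no epoch was deleted. By the definition of the epochs,
$$s_0\le n/b^g\le n/m^{\gamma+2}\qquad\text{and}\qquad n/\max\{s_0,1\}\le b^{g+1}. \tag{4.5}$$
If $n\ge m$, put $s_j=8^{3-j}n$ for $3\le j\le J$. Since $8^J\le64b^2=O(m^{1/5})$, these times are at least 1. If $n<m$, no round ends, and we omit everything that involves these times.

Apply Claim 4.5 in both lanes at the times $n$, $\max\{s_0,1\}$, $s_3,\dots,s_J$, and $b^i$ for each stored epoch $i\ge1$. These are $O(\log m)$ times $s$, each with $n/s\le m^{O(1)}$. So all its conclusions hold except with probability $O(e^{-m}\log^2m)$. We require four further events in each lane.

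(a) *Each stored anchor rejects at most $600Nb$ of the lane's points in its epoch.* This is trivial for epoch 0. For epoch $i\ge1$, use Claim 4.6 with $s=b^i$ and $p=b^{i+1}$. The added failure probability is $O(e^{-m})$.

(b) *For $3\le j\le J$, the filter $\overline F$ rejects at most $600N\cdot8^{3-j}$ of the lane's points that arrived by time $s_j$.* Use Claim 4.6 for the other lane, with $s=n$ and $p=s_j$. The added failure probability is at most $Je^{-\sqrt m}$.

(c) *The filter $\overline F$ accepts all the lane's points that arrived by time $s_0$.* Use Claim 4.6 for the other lane, with $s=n$ and $p=s_0$. By (4.5) and Markov's inequality, the added failure probability is at most $300\beta m^{-\gamma-1}$.

(d) *The lane does not cause the algorithm to give up.* Fix $t$, and condition on the set of the first $t$ points. These are in random order, so Claim 4.4 applies to this shorter stream and gives $\mathbb E\,U_k\le t2^{-k}$. Ending more than $x$ rounds requires $U_{\lfloor x\rfloor}\ge N\ge2$, which has probability at most $t2^{-x}$. At the threshold in Algorithm 4.2, this is $t^{-2}m^{-\gamma-2}$. The sum over $t$ is $O(m^{-\gamma-2})$.

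In (a)–(c), we condition only on the history that determines the filter in question, and then take a union bound. The total failure probability is $O(m^{-\gamma-1})$. For large $m_0$, this is at most $m^{-\gamma}\le(d+1)^{-\gamma}$. Assume from now on that all these events hold.

**Correctness.** No round ends at time 1. By (4.5), each lane therefore ends at most
$$\log_\Lambda b^{g+1}+2=\log_6b+2$$
rounds during the stored epochs, and hence at most $J$. By (a), a lane requests at most $600b+1+3J\le700b$ records in any stored epoch, so none is flagged. Together with (d), this shows that $\rho<\infty$.

By (c) and Claim 4.10, all points lie in $4\mathcal E(X)$. Claim 4.2 gives $Z\subseteq c+8W\,\mathcal I$.

**Approximation guarantee.** Fix a lane and an age $j$ with $3\le j\le J'$. At most $\log_\Lambda8^{j-3}+2\le j-1$ rounds end after time $s_j$. So the round that used $F^{(j)}$ ended by time $s_j$, and all points recorded against $F^{(j)}$ had arrived by then. Claim 4.8 and (b) now give
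$$\operatorname{rank}P_j\le600N\cdot8^{3-j}.$$
This also holds for $j<3$, since $\operatorname{rank}P_j\le4m$. By Claim 4.9,
$$W\le O(m)+O(N)\sum_{j\ge0}2^{-j}=O(d).$$

**Memory and runtime complexity.** The following bounds hold on every stream.

The filters, lists, anchors, tests, and error matrices take $O(m^2)$ numbers. The encodings take $O(b\,m^{3/2}/\tau)=O(b^5m^{3/2})=O(m^2)$ numbers. The block sums take $O(m)\sum_{j\le J}\lceil4m/2^j\rceil=O(m^2)$ numbers. Algorithm 4.3 processes the ages in increasing order, decodes one record at a time, and accumulates only $X^\top X$ and $v$. So it also uses $O(m^2)$ space.

Each point undergoes at most three tests, in $O(d^2)$ time. Each round prepares $O(m)$ tests and calls $\mathsf{Sparsify}$ once, in $O(m^4)$ time, and there are $O(\log(nm))$ rounds. Each of the $O(\log n)$ epochs spends $O(b\,m^{9/2}/\tau)=O(m^5)$ time on records. Algorithm 4.3 also takes $O(m^5)$ time. The total is $O(nd^2+d^5\log n)$. ∎

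## 5 Arbitrary Orders and Sparse Points (Proofs of Theorems 2 and 3)

### 5.1 A guarantee for every order

*Proof of Theorem 2.* We compute three roundings $(c_i,\mathcal I_i,\rho_i)$ in parallel and merge them.

The first comes from Theorem 1. The second is the given ball, with $\rho_2=\max_t\|z_t-c_0\|/r_0\le2R/r_0$.

For the third, define a square matrix $G_0$ by
$$G_0(u,\xi)=d\cdot\big(r_0u,\ \langle u,c_0\rangle+\xi\big).$$
If $(u,\xi)\in\mathcal C$, then $r_0\|u\|\le\langle u,c_0\rangle+\xi$, because the ball lies in $Z$. So $\sqrt2\,d\cdot(c_0,1)$ certifies $G_0$. Moreover, $a_t=G_0^\top y$ for $y=\frac1d\big((z_t-c_0)/r_0,\,1\big)$, and
$$\|y\|^2\le\ell:=5R^2/(dr_0)^2.$$

Start with $G=G_0$, and append to $G$ every point that the current $G$ rejects. We store only the certificate, $G^\top G$, and its inverse. By the Sherman–Morrison formula, each point takes $O(d^2)$ time. By Claim 3.2, $O(d\log(2+\ell))$ points are appended, and each adds 1 to the cost. All points lie in $2\mathcal E(G)$. So Claim 4.2 gives a rounding with $\rho_3=O(d\log(2+\ell))$.

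Using $\rho_2$ when $R\le dr_0$ and $\rho_3$ otherwise, we get
$$\min\{\rho_2,\rho_3\}=O\big(d\log(1+R/(dr_0))\big).$$

Let $c=(c_1+c_2+c_3)/3$, and let $\mathcal I$ be the ellipsoid with support function $\frac13\big(\sum_ih_{\mathcal I_i}^2\big)^{1/2}$. Then $\mathcal I\subseteq\frac13(\mathcal I_1+\mathcal I_2+\mathcal I_3)$, so $c+\mathcal I\subseteq Z$ by convexity. Whenever $Z\subseteq c_i+\rho_i\mathcal I_i$, we have
$$Z-c\subseteq Z-Z\subseteq2\rho_i\mathcal I_i\subseteq6\rho_i\mathcal I .$$
Output $\rho=6\rho_1$ and $\rho'=6\min\{\rho_2,\rho_3\}$. ∎

### 5.2 Efficient implementation of the tests

*Proof of Theorem 3.* Let $k=\Theta(\log(nd))$, with a sufficiently large constant. Keep the lists in sparse form. To test against $F$, let $M=F^\top F$, and let $\Pi$ be the orthogonal projector onto $\ker M$. Then $a\in\sigma\mathcal E(F)$ if and only if $a^\top\Pi a=0$ and $a^\top M^+a\le\sigma^2$.

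If $k>d$, evaluate these two forms exactly, in time $O(\mathrm{nnz}(a)^2)=O(k\cdot\mathrm{nnz}(a))$.

Otherwise, draw a fresh standard Gaussian vector $w$ and a fresh $k\times(d+1)$ standard Gaussian matrix $S$. Precompute $\Pi w$ and $S(M^+)^{1/2}$ in $O(d^3)$ time. Accept $a$ if
$$\langle\Pi w,a\rangle=0\qquad\text{and}\qquad\|S(M^+)^{1/2}a\|^2\le2k .$$
This also takes $O(k\cdot\mathrm{nnz}(a))$ time. Almost surely, the first condition is equivalent to $\Pi a=0$. By $\chi^2$ concentration, $\|S(M^+)^{1/2}a\|^2/k$ is within a factor 2 of $a^\top M^+a$, except with probability $2e^{-\Omega(k)}$. Hence the rule is a valid test for all input points, except with probability $2ne^{-\Omega(k)}$.

Give each lane, and the third rounding of Section 5.1, its own sequence of Gaussians. Consider an ideal execution in which every invalid rule is replaced by the exact test. At most $O(n)$ tests are created. So, for every order, the real and ideal executions agree except with probability at most $(nd)^{-\gamma}$.

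Now fix the Gaussians and the input multiset. In the ideal execution, every test is valid, and each test of a lane is determined by that lane's history. These are the only properties of tests used in the correctness proofs, so Theorems 1 and 2 apply to it.

The tests take $O(k(\mathrm{nnz}+n))$ time in total. The remaining work for Theorem 1 is $O(d^5\log n)$, as before. For Theorem 2, we prepare $O(d\log(2R/r_0))$ further tests, in $O(d^3)$ time each. We compute $\|z_t-c_0\|^2$ in sparse time by expanding the square. ∎

## 6 Details of Analysis in Section 4.2

*Proof of Claim 4.4.* Write $F=F_k$ and $U=U_k$. If $U<N$, the round cannot end and $U_{k+1}=0$, so assume $U\ge N$.

Suppose the round ends. By Claim 4.3(3), each point counted by $U_{k+1}$ has one of two types with respect to the final lists $H,B$:

- **Type I:** it is accepted by $F$ and lies outside $2\mathcal E([F/12;H])$.
- **Type II:** it is rejected by $F$ and lies outside $\mathcal E(B)$.

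Fix $\varepsilon>0$. For each type, we show that the probability that the round ends with more than $\varepsilon U$ unread points of that type is at most
$$\binom NK(1+\varepsilon)^{-(N-K)}. \tag{6.1}$$

**Type I.** Let $\omega$ be the number of unread points of type I with respect to the current $H$. It does not increase during the round. Call a step *active* if it appends to $H$ or to $B$.

While $\omega>\varepsilon U$, more than $\varepsilon U$ unread points would be appended to $H$ if read next, and at most $U$ would be appended to $B$. So, given the past and that such a step is active, it appends to $B$ with probability at most $1/(1+\varepsilon)$.

Suppose the round ends with $\omega>\varepsilon U$. Since $|H|<K$, at least $N-K$ of the first $N$ active steps append to $B$, and all of them occur while $\omega>\varepsilon U$. For a fixed choice of $N-K$ indices, this has probability at most $(1+\varepsilon)^{-(N-K)}$. A union bound gives (6.1).

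**Type II.** We may assume $\varepsilon<1$. List the positions that are unread at the beginning of the round, starting with the lane's own positions in order. The first $N$ rejected points in this list are a uniformly random ordered sample of the $U$ rejected points. If the round ends, this sample is $B$.

By Claim 3.1, the sample has a sublist $S$ of length $K$ such that $\mathcal E(S)$ contains the whole sample. Every point of type II lies outside $\mathcal E(S)$. Now fix a set of $K$ indices, and condition on the points $S$ that occupy them. If more than $\varepsilon U$ rejected points lie outside $\mathcal E(S)$, then the other $N-K$ sample points avoid them all with probability at most $(1-\varepsilon)^{N-K}$. A union bound over the index sets again gives (6.1).

**Conclusion.** For $y\ge1/\Lambda$, take $\varepsilon=y/2$. Using $\binom NK\le(e\beta/13)^{13m}$, (3.1), and $N-K\ge2$, we get
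$$\Pr[U_{k+1}>yU]\le2\binom NK(1+y/2)^{-(N-K)}\le e^{-10m}\left(\frac{1+1/(2\Lambda)}{1+y/2}\right)^2 .$$
The case $y=1/\Lambda$ is the first assertion. Integrating over $y$ gives $\mathbb E\,U_{k+1}/U\le1/\Lambda+3e^{-10m}\le1/2$. ∎

A union bound over all rounds would make the failure probability grow with $n$. The next proof avoids this by using a bounded potential.

*Proof of Claim 4.5.* Let $V=100Nn/s$, and let $k^*$ be the first index with $U_{k^*}\le V$. We first show that, except with probability $e^{-m}$, round $k^*$ has begun by time $s$. If $s\le100N$, then $V\ge n$ and $k^*=0$. So assume $s>100N$.

Let $L_k$ be the number of points that the lane reads in round $k$, whether or not the round ends. Define
$$\lambda=\frac{mV}{8Nn},\qquad\varphi(u)=\min\{2m,\ mV/u\},\qquad\varphi(0)=2m .$$
Condition on a history up to the beginning of a round $k<k^*$. Put $y=\varphi(U_k)=mV/U_k$, so that $0<y<m$.

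**Length of the round.** We have $U_k>V\ge100N$. So at least $U_k-N\ge U_k/2$ rejected points remain unread throughout the round, and each step appends to $B$ with probability at least $p=U_k/(2n)$. Thus $L_k$ is stochastically dominated by a sum of $N$ independent geometric variables with parameter $p$.

For $0\le\theta<p$, the moment generating function of such a variable is $p/(p-1+e^{-\theta})\le(1-\theta/p)^{-1}$. Since $2\lambda/p=y/(2N)\le1/2$,
$$\mathbb E\,e^{2\lambda L_k}\le\big(1-y/(2N)\big)^{-N}\le e^{y}. \tag{6.2}$$

**Gain in potential.** If $U_{k+1}\le U_k/2$, then $\varphi(U_{k+1})\ge2y$. In any case $\varphi(U_{k+1})\ge0$. With $\eta=e^{-10m}$, Claim 4.4 gives
$$\mathbb E\,e^{-2(\varphi(U_{k+1})-y)}\le(1-\eta)e^{-2y}+\eta e^{2y}\le e^{-y}. \tag{6.3}$$
For the last inequality, the function $(1-\eta)e^{-y}+\eta e^{3y}$ is convex in $y$, equals 1 at $y=0$, and is at most $e^{-m}+e^{-7m}\le1$ at $y=m$.

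**Reaching round $k^*$.** By (6.2), (6.3), and Cauchy–Schwarz, the process
$$\exp\Big(\lambda\sum_{i<k}L_i-\varphi(U_k)\Big),$$
stopped at the bounded stopping time $k^*$, is a supermartingale. Its initial value is at most 1. Since $\varphi\le2m$, the sum $L=\sum_{i<k^*}L_i$ satisfies $\mathbb E\,e^{\lambda L}\le e^{2m}$. So, except with probability $e^{-m}$,
$$L<3m/\lambda=0.24\,s .$$
The lane reads at least $s/2-1>0.24\,s$ points by time $s$. Hence all rounds before $k^*$ have ended by then, and round $k^*$ has begun.

**After round $k^*$.** Let $\ell=\lfloor\log_\Lambda(n/s)\rfloor+2$. By Claim 4.4, except with probability $\ell e^{-10m}$, we have $U_{k^*+i}\le V\Lambda^{-i}$ for all $0\le i\le\ell$. Since $\Lambda\ge100$, this gives $U_{k^*+\ell}<N$, so round $k^*+\ell$ never ends.

Therefore at most $\ell$ rounds end after time $s$. The filter at time $s$ is one of $F_{k^*},\dots,F_{k^*+\ell}$, so it rejects at most $V$ unread points. The total failure probability is at most $(1+\ell)e^{-m}$. ∎
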